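# Generative Trees in Sequence: Fully Observed Bayesian Networks Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based generators for tabular data aim to repeat what works in supervised learning: small trees, combined in ensembles and trained by boosting. We show that this programme meets a computational barrier at a very simple ensemble. Let the $d$ binary columns of a table be generated one after another, in an unknown order, each by a depth-two tree that reads two earlier columns. This is a fully observed Bayesian network with two parents per node. It can be learned from polynomially many rows, and in polynomial time if the order is known or if nodes have one parent. Assuming that worst-case lattice problems are hard to approximate within polynomial factors, we prove that no polynomial-time algorithm learns *any* generator, of any architecture, to total variation distance $1-1/\mathrm{poly}(d)$. Nor can one beat fair coin flips by a constant in optimal transport cost. Both results hold when the learner is given the undirected graph, which has degree three. The first also holds when it is given the density, up to inverse-polynomial error, and weak discriminators against every inaccurate generator. Weak discrimination therefore cannot in general be boosted efficiently into generation. Earlier hardness results restricted the learner's output, hid variables, or used targets that are not Bayesian networks. Our proof turns a lattice signing algorithm into a table that displays every intermediate bit. The secret key determines only the order in which the columns are filled.

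## 1 Introduction

Decision trees (DTs) owe much of their success on tabular data to ensembles and to boosting. Nock and Guillame-Bert (2022) began to transfer these tools to generation. Their *generative trees* (GTs) can be sampled exactly, have an explicit density, and converge under the weak hypothesis assumption of Kearns and Mansour (1999). They left three directions open: generalisation, ensembles of GTs, and generators trained by boosting on the discriminator's side. Later tree ensembles come with guarantees on the training measure (Nock and Guillame-Bert, 2024) or in the large-sample limit (Watson et al., 2023). A basic question lies under all three directions. *If a small ensemble of trees generated the data, can an efficient algorithm learn to generate more of it?*

A standard way to combine trees while keeping exact sampling and an explicit density is to put them in sequence, one per column. The result is a Bayesian network with tree-structured conditionals (Friedman and Goldszmidt, 1996). Such column-by-column models are widely used to synthesise tables (Reiter, 2005; Zhang et al., 2017).

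With a bounded number of parents, polynomially many rows suffice for learning (Canonne et al., 2020). Polynomial time suffices with one parent (Chow and Liu, 1968; Bhattacharyya et al., 2023) or with a known chordal skeleton (Bhattacharyya et al., 2024). It also suffices when the order is known, since the problem then splits into one supervised problem per column (Cooper and Herskovits, 1992). Bounded-degree networks with probabilities bounded away from zero can be learned as factor graphs (Abbeel et al., 2006), although this does not provide a sampler.

The known negative results fall into three groups.

- Finding a *sparse network* that fits the data is NP-hard (Chickering, 1996; Dasgupta, 1999; Chickering et al., 2004; Bhattacharyya et al., 2025). This says nothing about a learner free to output a forest or a neural network.
- Hardness for unrestricted outputs is known for models with *hidden* variables (Kearns et al., 1994; Naor, 1996; Mossel and Roch, 2005).
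- It is also known for uniform distributions over the solutions of a formula (De et al., 2015). These are undirected models and need not have a small generator whose variables are all visible.

To our knowledge, hardness for unrestricted generators was open for fully observed networks with any constant number of parents. We make three contributions.

**On learning**, we prove that two parents already make the problem hard, under the standard worst-case assumption of lattice cryptography (Theorem 1). The number two is optimal. The learner may output any polynomial-size sampler, is told the skeleton, and only needs an inverse-polynomial overlap with the target. The failure is not an effect of the strictness of total variation: in optimal transport cost, the learner does essentially no better than noise (Theorem 2).

**On boosting**, we prove that the same targets remain hard when discrimination is solved for free (Theorem 3). An explicit list of depth-three DTs, with one stump on the generator's own density, satisfies a weak hypothesis assumption against every inaccurate generator. Schapire's (1990) passage from weak to strong learning in polynomial time thus has no generative counterpart under this assumption, even when a perfect generator made of depth-two trees exists.

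**On techniques**, we need a distribution that is hard to imitate although its sampler hides no variable. Digital signatures are the usual source of distributions that are hard to imitate (Naor, 1996; Ullman and Vadhan, 2011; De et al., 2015). However, displaying the wires of an ordinary signing circuit reveals the key. We build a table that contains the wires of the signing circuit for all keys at once. It has polynomial size because different keys share their partial sums.

The signature scheme itself is assembled from known parts: gadget trapdoors (Micciancio and Peikert, 2012), the preimage sampler of Lyubashevsky and Wichs (2015) with wide noise in place of rejection, and the punctured trapdoor of Agrawal et al. (2010). A witness that affects only the order of generation is familiar from proofs of partial knowledge (Cramer et al., 1994). Labels that differ by a common offset are familiar from garbled circuits (Kolesnikov and Schneider, 2008). What is new is the table, which makes signing a fully observed Bayesian network.

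Section 4 states the results and Section 5 gives the construction. All proofs are in the Appendix.

## 2 Basic definitions

We write $[k]=\{1,\dots,k\}$, and $[a,b)$ for an interval of integers. A *row* is an element of $\{0,1\}^d$, and its coordinates are *columns*. For distributions $P,G$ on rows,

$$
\mathrm{TV}(P,G)=\max_A\,\bigl(G(A)-P(A)\bigr),\qquad
\mathrm{OT}(P,G)=\min\ \mathbb E\left[\frac{\#\{i: x_i\ne x_i'\}}{d}\right],
$$

where the minimum is over couplings of $x\sim P$ and $x'\sim G$. The uniform distribution $U$ satisfies $\mathrm{OT}(P,U)\le 1/2$ for every $P$.

A *generator* is a Boolean circuit that maps random bits to a row. We identify it with its output distribution. A *learner* is a randomised algorithm that reads independent rows from $P$ and outputs a generator. Its running time bounds both the number of rows read and the size of the generator.

**Lattice problems.** The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors of an $n$-dimensional lattice, the longest being as short as possible.

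**Assumption L.** No randomised polynomial-time algorithm approximates SIVP within a polynomial factor on all lattices.

In the short integer solution problem $\mathrm{SIS}(n,q,m,\beta)$, one receives a uniform matrix $A\in\mathbb Z_q^{n\times m}$. One must find a nonzero $z\in\mathbb Z^m$ with $Az=0\bmod q$ and $\|z\|_2\le\beta$.

**Fact 1** (Ajtai, 1996; Micciancio and Regev, 2007; see Peikert, 2016, Theorem 4.1.2). *Let $m(n)$ and $\beta(n)$ be polynomially bounded. There is a polynomial $q_0$ such that the following holds for every polynomially bounded $q(n)\ge q_0(n)$. If a randomised polynomial-time algorithm solves $\mathrm{SIS}(n,q,m,\beta)$ with probability $1/\mathrm{poly}(n)$ for all large $n$, then Assumption L is false.*

## 3 Models

**Architectures.** Our targets use one tree per column.

**Definition 1.** A *sequential ensemble* consists of a directed acyclic graph on the columns and, for each column, a DT that tests only the parents of that column and has leaves labelled in $[0,1]$. A row is generated in topological order: each column is a Bernoulli variable whose parameter is the label of the leaf reached. The underlying undirected graph is the *skeleton*.

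We let $\mathfrak B_d$ be the set of pairs $(\mathcal S,P)$ such that $P$ is generated by a sequential ensemble on $d$ columns with skeleton $\mathcal S$, and:

- every column has at most two parents, so every tree has depth at most two;
- $\mathcal S$ has maximum degree at most three;
- all leaf labels are in $\{0,1/2,1\}$.

As usual for Bayesian networks, the graph need not be minimal for $P$.

**Tables with several generation orders.** We obtain members of $\mathfrak B_d$ from redundant systems of equations.

**Definition 2.** A *gate system* is a list of equations over Boolean variables. Each equation sets one variable, its target, equal to a function of at most two others. A variable may be the target of several equations or of none. A set $F$ of variables is a *key* if:

1. the other variables can be ordered so that each is the target of an equation whose inputs are in $F$ or come earlier;
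2. every assignment to $F$ extends to a solution of all the equations.

By the first condition, the extension is unique.

**Lemma 1.** *From a gate system one can compute in polynomial time a graph $\mathcal S$, with a number $d$ of vertices linear in the size of the system, and an encoding of solutions as rows in which every variable is copied in some column. They have the following properties.*

1. *The rows that encode solutions are defined by at most $2d$ constraints, each on at most three columns.*
2. *Take any key, draw its variables independently with Bernoulli parameters in $\{0,1/2,1\}$, and extend them to a solution. The law $P$ of the resulting row satisfies $(\mathcal S,P)\in\mathfrak B_d$.*

The proof is in Appendix I.1. Neither the skeleton nor the encoding depends on the key. The key only orients the edges.

## 4 Hardness of training

**Training from data.** Our main result rules out even a very weak form of learning.

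**Theorem 1.** *Under Assumption L, there is no polynomial $p$ and learner running in time $p(d)$ with the following guarantee. For every $d$ and every $(\mathcal S,P)\in\mathfrak B_d$, given $\mathcal S$ and rows from $P$, it outputs with probability at least $1/p(d)$ a generator $G$ such that*

$$
\mathrm{TV}(P,G)\le 1-\frac1{p(d)}. \tag{1}
$$

The theorem covers every classical method that trains and samples in polynomial time. This includes GTs, forests, GANs, diffusion models and autoregressive networks, as well as methods that keep the training rows inside the generator.

Total variation treats a row with one wrong entry as entirely wrong. Optimal transport, which is often used to evaluate tabular models, gives partial credit. It does not help here.

**Theorem 2.** *For every constant $\gamma\in(0,1/2)$, Theorem 1 remains true with (1) replaced by $\mathrm{OT}(P,G)\le 1/2-\gamma$.*

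**Training against weak discriminators.** A discriminator $D:\{0,1\}^d\to\{0,1\}$ *flags* a row as fake when it outputs $1$. Its error on the balanced mixture of real and generated rows is

$$
\tfrac12P(D=1)+\tfrac12G(D=0).
$$

No short, fixed list of trees can detect a generator that replays a large real sample. We therefore also allow one stump on the generator's own density, a quantity that GTs provide.

**Definition 3.** Let $\mathcal H$ be a set of discriminators and let $\theta>0$. The pair $(\mathcal H,\theta)$ satisfies the *$(\delta,\varepsilon)$-weak hypothesis assumption* (WHA) for $P$ if the following holds for every distribution $G$ with $\mathrm{TV}(P,G)\ge\varepsilon$. Some member of $\mathcal H$, or the stump that flags $x$ when $G(x)>\theta$, has balanced error at most $1/2-\delta$.

**Theorem 3.** *Theorem 1 remains true if the learner also receives a number $\theta$ and a set $\mathcal H$ of at most $3d$ DTs of depth at most three, and only has to succeed under both of the following promises.*

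1. *The density is known: the function $f(x)=\theta\cdot\mathbf 1[\text{no tree of }\mathcal H\text{ flags }x]$ satisfies $\sum_x|f(x)-P(x)|\le 1/p(d)$.*
2. *For every $\varepsilon\ge 2/p(d)$, the pair $(\mathcal H,\theta)$ satisfies the $(\varepsilon/(16d),\varepsilon)$-WHA for $P$.*

Theorems 1–3 are proved in Appendix I.7.

**Remark 1.** Definition 3 is a global analogue of the leaf-by-leaf assumption of Nock and Guillame-Bert (2022). There is no conflict with their convergence theorem, whose bound on the number of splits is exponential in $1/\delta^2$. In supervised learning, passing from one tree to an ensemble makes the dependence on $1/\delta$ polynomial. Theorem 3 shows that under Definition 3, no choice of model gives generation in time polynomial in $d$ and $1/\delta$.

## 5 The hard targets

Call a triple $(n,k,s)$ *admissible* if $s$ is a power of two and, with

$$
q=2^k,\qquad K=nk,\qquad d=c_0K^{12},
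$$

we have $K\ge5$, $d\le s$, $s^7\le q$ and $4s^2\le2^n$. The absolute integer constant $c_0\ge1$ is fixed in Lemma 2. The number $s$ is the learner's budget of rows. Since $d$ is only polynomial in $\log q$, this budget can be any power of $d$. Put

$$
N=nK^2(K^2+1),\qquad M=KN,\qquad R=s^6,\qquad \ell=\log_2(4s^2),\qquad \eta=\frac{6KM}{R}.
$$

We have $KM\le2K^7$, so $s\ge192KM$ and

$$
\eta\le\frac1{32s^5}. \tag{2}
$$

Let $\mathrm{bits}:\mathbb Z_q^n\to\{0,1\}^K$ be binary expansion. It is a bijection, and its inverse is multiplication by a fixed matrix $\Gamma\in\mathbb Z^{n\times K}$ whose nonzero entries are powers of two. For a matrix $B$ over $\mathbb Z_q$ with $n$ rows, let $\widehat B$ be the $0/1$ matrix obtained by expanding each column. Thus $\Gamma\widehat B=B$.

A *tag* is a string $t\in\{0,1\}^\ell$, viewed as an element of the field $\mathbb F_{2^n}$. Let $H_t\in\{0,1\}^{n\times n}$ be the matrix of multiplication by $t$, read as an integer matrix. For $t\ne t'$, the matrix $H_t-H_{t'}$ is invertible modulo $2$, hence modulo $q$.

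An *instance* is a triple $(B,V,y)$, where $B=[B_1|\cdots|B_K]$ has blocks $B_j\in\mathbb Z_q^{n\times N}$, $V\in\mathbb Z_q^{n\times K}$ and $y\in\mathbb Z_q^n$. Our rows will encode solutions of

$$
Ba+(V+H_t\Gamma)\,u=y \pmod q, \tag{3}
$$

with $u\in\{0,1\}^K$ and $a=(a_1,\dots,a_K)\in(\mathbb Z_q^N)^K$. When $a\in[0,R)^M$, the pair $(u,a)$ acts as a signature of the tag $t$.

### 5.1 The table

The table has three bit-string registers: a tag $t$ and $u,c\in\{0,1\}^K$. It also has the following registers with values in $\mathbb Z_q$, for $j,h\in[K]$:

- $X[j,i,b]$, for $i\in[N]$ and $b\in\{-1,0,1\}$;
- $L[j,h,i,\sigma]$, for $0\le i\le N$ and integers $|\sigma|\le i$.

Their intended values are

$$
X[j,i,b]=a_{ji}-b\,c_j,\qquad
L[j,h,i,\sigma]=\sum_{i'\le i}\widehat B_j(h,i')\,a_{ji'}-\sigma\,c_j. \tag{4}
$$

The registers obey four families of rules, with arithmetic modulo $q$.

**(R1) Start.** $L[j,h,0,0]=0$.

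**(R2) Accumulate.** For $i\in[N]$, $|\sigma|\le i-1$ and $b\in\{-1,0,1\}$, with $\alpha=\widehat B_j(h,i)$,

$$
L[j,h,i,\sigma+\alpha b]=L[j,h,i-1,\sigma]+\alpha\,X[j,i,b].
$$

**(R3) Correct.** Let $\lambda_j\in\mathbb Z_q^K$ have $h$-th entry $L[j,h,N,\mathbf 1[h=j]]$. Then

$$
c=\mathrm{bits}\Bigl(y-(V+H_t\Gamma)u-\Gamma\sum_j\lambda_j\Bigr).
$$

**(R4) Shift.** For $b\neq b'$ and for $|\sigma-\sigma'|=1$,

$$
X[j,i,b']=X[j,i,b]+(b-b')c_j,\qquad
L[j,h,i,\sigma']=L[j,h,i,\sigma]+(\sigma-\sigma')c_j.
$$

Implement the right side of each rule by a Boolean circuit with fresh variables for its gates, and equate the bits of the left side with the outputs. This gives a gate system. We apply Lemma 1 to it and pad with isolated columns equal to zero.

Call a row *consistent* if it encodes a solution. Call it *valid* if, in addition, every $X[j,i,0]$ lies in $[0,R)$. Let $\Omega$ be the set of valid rows.

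**Lemma 2.** *For a suitable $c_0$, the table fits in $d$ columns and can be built from the instance in time $\mathrm{poly}(d)$. Through (4), its consistent rows are in bijection with the tuples $(t,u,a,c)$ that satisfy (3). The set $\Omega$ is defined by at most $3d$ constraints, each on at most three columns.*

The proof is in Appendix I.2. Note that $c$ does not appear in (3).

### 5.2 Generating rows with a trapdoor

**Definition 4.** A *trapdoor* for $B$ is a family $w=(w_1,\dots,w_K)$ of vectors in $\{-1,0,1\}^N$ such that $\widehat B_jw_j=e_j$ over the integers. Here $e_j$ is the $j$-th unit vector of $\mathbb Z^K$.

**Lemma 3.** *A uniform $B$ has a trapdoor with probability at least $1-Ke^{-n}$.*

The proof is in Appendix I.3. We never need to find a trapdoor. Its existence provides an order in which the table can be filled.

> **Algorithm 1** (filling the table with a trapdoor $w$)
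>
> Step 1: draw $t$ and $u$ uniformly. Draw each $X[j,i,w_{ji}]$ uniformly in $[0,R)$.
>
> Step 2: for each $j,h$, apply (R1). Then apply (R2) for $i=1,\dots,N$, with $b=w_{ji}$.
>
> Step 3: compute $c$ by (R3).
>
> Step 4: fill the remaining registers by (R4). Then evaluate the gates of all unused rules.

Step 2 follows a path through the values of $\sigma$. The trapdoor equation makes this path end at the register that (R3) reads. After Step 4, every other path is consistent too. Let $P_w$ be the law of the row produced, and let $\Omega_w$ be its support.

**Lemma 4.** *Let $w$ be a trapdoor and let $\mathcal S$ be the skeleton of the table.*

1. *$(\mathcal S,P_w)\in\mathfrak B_d$.*
2. *$P_w$ is uniform on $\Omega_w$, which has size $Z=2^{\ell+K}R^M$, and $|\Omega_w\triangle\Omega|\le\eta Z$.*
3. *The tag is uniform under $P_w$. Given the tag, the row is within total variation distance $\eta$ of a uniform valid row with that tag.*

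The proof is in Appendix I.4. Since $\Omega$ does not depend on $w$, a sample of $s$ rows carries almost no information on which trapdoor was used.

### 5.3 Generating rows without a trapdoor

Suppose that $V=BE-H_{t^*}\Gamma$ for a known tag $t^*$ and a known $E\in\{0,1\}^{M\times K}$. Equation (3) then reads

$$
B(a+Eu)+(H_t-H_{t^*})\Gamma u=y. \tag{5}
$$

For $t\ne t^*$ this is easy to solve. Draw $x\in[0,R)^M$ and $c\in\{0,1\}^K$ uniformly, and set

$$
u=\mathrm{bits}\bigl((H_t-H_{t^*})^{-1}(y-Bx)\bigr),\qquad a=x-Eu. \tag{6}
$$

**Lemma 5.** *For every $t\ne t^*$, the row of $(t,u,a,c)$ given by (6) is within total variation distance $\eta$ of a uniform valid row with tag $t$. Moreover, if $t^*,B,y,E$ are independent and uniform, then $(t^*,B,V,y)$ is within distance $2^{-n}$ of uniform.*

The proof is in Appendix I.5. For $t=t^*$, on the other hand, a valid row gives a short solution of $Bz=y$. This suggests the reduction.

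An *informed learner* receives $(n,k,s)$, the instance, and $s$ rows. It *forges* if its generator gives mass at least $1/(2s)$ to valid rows whose tag is absent from those $s$ rows.

> **Algorithm 2** (from a learner to SIS)
>
> Input: $A\in\mathbb Z_q^{n\times s}$. Let $B$ be its first $M$ columns and $y$ the next one.
>
> Step 1: draw $t^*$ and $E$ uniformly. Set $V=BE-H_{t^*}\Gamma$.
>
> Step 2: draw $s$ independent uniform tags, and abort if one equals $t^*$. Build a row for each by (6).
>
> Step 3: run the learner on $(B,V,y)$ and these rows, within its time bound. Draw one row from its generator.
>
> Step 4: if that row is valid with tag $t^*$, read $u$ and $a\in[0,R)^M$ from it. Output $(a+Eu,-1,0,\dots,0)$.

**Theorem 4.** *Let $(n,k,s)$ be admissible. Suppose that an informed learner runs in time $\tau$ and forges with probability at least $1/s$ on rows from $P_w$, for every instance and every trapdoor $w$ of it. Then Algorithm 2 runs in time $\mathrm{poly}(\tau,s)$ and solves $\mathrm{SIS}(n,q,s,s^7)$ with probability at least*

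$$
\frac1{16s^4}-2^{1-n}.
$$

*Furthermore, the learner forges whenever its generator satisfies $\mathrm{TV}(P_w,G)\le1-1/s$.*

The proof is in Appendix I.6.

**Remark 2.** Theorem 4 also gives an almost perfect discriminator that does not use the generator's density. Flag a row if it violates a constraint of Lemma 2 or repeats a training tag. This is an ensemble of at most $3d+1$ DTs. It flags a new real row with probability at most $1/(2s)$, and a learner whose rows escape it with probability $1/(2s)$ has forged.

**Remark 3.** Take $s=2^{\lceil n^{1/3}\rceil}$ and $q=s^8$, so that $d$ is still polynomial in $n$. If $\mathrm{SIS}(n,q,s,s^7)$ cannot be solved in time $\mathrm{poly}(s)$ with probability $1/\mathrm{poly}(s)$, Theorem 4 shows that learning $\mathfrak B_d$ takes time $2^{d^{\Omega(1)}}$.

## 6 Discussion and Conclusion

Our targets have no hidden variable and a known sparse skeleton. Their sample complexity is polynomial, their density is known to high accuracy, and small trees tell real rows from fake ones. They are generated exactly by depth-two trees. The learner lacks only the order of the columns, and this is enough to make generation intractable for every architecture. Naor (1996) showed that evaluating a distribution can be easier to learn than generating from it. Theorem 3 exhibits such a gap inside one of the most elementary graphical models.

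The results have limits. They rest on Assumption L. Some complexity assumption is needed, because with an NP oracle one could search for the best-fitting order. They are worst-case statements and do not predict behaviour on a given dataset. They concern sequential ensembles as targets, and make no claim about targets that are a single GT.

Our targets also use deterministic columns, that is, functional dependencies, and they violate the faithfulness assumption of causal discovery (Spirtes et al., 2000). We do not know whether hardness persists when all conditional probabilities are bounded away from $0$ and $1$. Nor do we know whether one-way functions alone imply it.

The results do show what a polynomial-time guarantee for tabular generation must contain. It has to assume something beyond small trees and good discriminators, such as information on the order, limits on redundancy among columns, or further structure in the graph.

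# Appendix

Auxiliary lemmas carry letters.

**Table of contents**

- I.1–I.5: Proofs of Lemmas 1–5
- I.6: Proof of Theorem 4
- I.7: Proofs of Theorems 1, 2 and 3

## I Appendix on proofs

### I.1 Proof of Lemma 1

**The graph.** For each variable, create a path with one vertex for each occurrence of the variable in the equations, followed by one spare vertex. For each equation, create two adjacent vertices $e$ and $e'$. Join $e$ to the occurrences of the inputs in that equation, and join $e'$ to the occurrence of the target. Every vertex has degree at most three.

To encode a solution, write the value of each variable along its path. Write the value of each equation's target on its vertices $e$ and $e'$.

**Proof of 1.** A row encodes a solution exactly when these constraints hold:

- adjacent vertices of a path are equal;
- each $e$ equals the function of its equation, applied to its input vertices;
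- each $e'$ equals both of its neighbours.

There is at most one constraint per path vertex, and there are three per pair $e,e'$. The total is at most $2d$.

**Proof of 2.** Let $F$ be a key. For each $v\notin F$, select an equation as in Definition 2. Orient the edges as follows.

- For $v\in F$, orient its path away from one end.
- For each equation, orient the input edges towards $e$, and orient $e\to e'$.
- If the equation is selected for $v$, orient the edge from $e'$ to the target occurrence. Orient the path of $v$ away from that occurrence.
- If the equation is not selected, orient the edge from the target occurrence to $e'$.

Path vertices have at most one parent, and all other vertices have at most two. To obtain a topological order, first list the paths of $F$. Next, for each $v\notin F$ in the order of Definition 2, list the vertices $e,e'$ of its selected equation and then its path. Finally, list $e,e'$ for the unselected equations.

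Give the source of each path of $F$ its Bernoulli parameter. Let every other path vertex copy its parent, let $e$ compute its function, and let $e'$ copy $e$. Since every assignment to $F$ extends to a solution, induction along the topological order shows that the generated row encodes that solution. ∎

The same proof works if a path has more than one spare vertex.

### I.2 Proof of Lemma 2

**Size.** Families (R1), (R2) and (R4) contain $O(K^2N^2)$ rules. Each is at most one addition or subtraction modulo $2^k$, which takes $O(k)$ gates. Since $N\le 2nK^4$, their total size is $O(kn^2K^{10})=O(K^{12})$.

The entries of $H_t$ are parities of bits of $t$. Multiplications by $\Gamma$ are shifts and additions, and multiplications by bits are selections. Rule (R3) therefore takes $O(K^3)$ gates. By Lemma 1, the table has at most $c_0K^{12}$ columns for an absolute constant $c_0$. A representation of $\mathbb F_{2^n}$ and all these circuits can be computed in polynomial time.

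**Consistent rows.** The internal gates are determined by the registers. It is therefore enough to describe the register assignments that satisfy all the rules.

For any $a$ and $c$, substitution shows that the values (4) satisfy (R1), (R2) and (R4). Conversely, suppose these rules hold and define $a_{ji}=X[j,i,0]$. Rule (R1) and rule (R2) with $\sigma=b=0$ give the value of $L[j,h,i,0]$ stated in (4). Rule (R4) then gives all the other values in (4).

Under (4) we have $\lambda_j=\widehat B_ja_j-c_je_j$, and hence

$$
\Gamma\sum_j\lambda_j=Ba-\Gamma c.
$$

Since $\Gamma$ inverts $\mathrm{bits}$, rule (R3) is equivalent to

$$
\Gamma c=y-(V+H_t\Gamma)u-Ba+\Gamma c.
$$

This is (3).

**Constraints.** As $R$ is a power of two, $X[j,i,0]\in[0,R)$ says that certain bits are zero. The padding columns must also be zero. These conditions add at most $d$ constraints to those of Lemma 1. ∎

### I.3 Proof of Lemma 3

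Fix $j$. The entries of $\widehat B_j$ are independent fair bits. Split its $N$ columns into $n(K^2+1)$ groups of $K^2$ columns.

Consider one group, and replace its row $j$ by the all-ones row. The resulting matrix maps $\{0,1\}^{K^2}$ into $\{0,\dots,K^2\}^K$. For $K\ge5$ we have $2^K>K^2+1$, so two vectors have the same image. Their difference $z\in\{-1,0,1\}^{K^2}$ is nonzero, has sum zero, and is orthogonal to every row $h\ne j$. Choose $z$ as a function of those rows only.

Suppose $z$ has $r$ entries equal to $1$ and $r$ entries equal to $-1$, so that $2\le2r\le K^2$. The original row $j$ is independent of $z$. Its inner product with $z$ is thus distributed as $\mathrm{Bin}(2r,1/2)-r$. This equals $\pm1$ with probability

$$
\frac{2}{4^r}\binom{2r}{r+1}
=\frac{2r}{r+1}\cdot\frac1{4^r}\binom{2r}{r}
\ge\frac1{2r+1}\ge\frac1{K^2+1}.
$$

In that case $z$ or $-z$, padded with zeros, is a suitable $w_j$. The groups are independent, so all of them fail with probability at most $e^{-n}$. A union bound over $j$ completes the proof. ∎

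### I.4 Proof of Lemma 4

We first record that a bounded shift hardly changes a large box.

**Lemma A.** *Let $\mathcal U$ be a finite nonempty set, and let $\Phi$ be an injective map from $\mathcal U\times\mathbb Z_q^M$ to consistent rows. Suppose that the vector $a$ of $\Phi(v,x)$ is always congruent to $x$ plus an integer vector with entries of absolute value at most $K$. Put $\mathcal A=\Phi(\mathcal U\times[0,R)^M)$, and let $\mathcal A'$ be the set of valid rows in the image of $\Phi$. Then*

$$
|\mathcal A\triangle\mathcal A'|\le\eta|\mathcal A|,
$$

*and the uniform distributions on $\mathcal A$ and $\mathcal A'$ are within total variation distance $\eta$.*

*Proof.* Both sets contain $\Phi(\mathcal U\times[K,R-K)^M)$ and are contained in $\Phi(\mathcal U\times[-K,R+K)^M)$. Since $2KM/R\le1$,

$$
\frac{|\mathcal A\triangle\mathcal A'|}{|\mathcal A|}
\le\Bigl(1+\frac{2K}R\Bigr)^M-\Bigl(1-\frac{2K}R\Bigr)^M
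\le\frac{4KM}R+\frac{2KM}R=\eta.
$$

The distance between the uniform distributions is $1-|\mathcal A\cap\mathcal A'|/\max(|\mathcal A|,|\mathcal A'|)$, which is at most the left side. ∎

**Proof of 1.** Let $F$ consist of all the bits of $t$, of $u$ and of the registers $X[j,i,w_{ji}]$. We show that $F$ is a key.

For fixed $j,h$, put

$$
\sigma_i=\sum_{i'\le i}\widehat B_j(h,i')\,w_{ji'}.
$$

Then $|\sigma_i|\le i$. Rules (R1) and (R2) derive $L[j,h,i,\sigma_i]$ from $F$, successively for $i=0,\dots,N$. Since $w$ is a trapdoor, $\sigma_N=\mathbf 1[h=j]$. All inputs of (R3) are therefore available, and it derives $c$.

Rule (R4) then derives every remaining $X[j,i,b]$ from $X[j,i,w_{ji}]$. It also derives every remaining $L[j,h,i,\sigma]$, moving outwards from $\sigma_i$. Each time a rule is used, we list its internal gates before its target. We list the internal gates of unused rules last. This proves the first condition of Definition 2.

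For the second condition, take any $t$, any $u$ and any $x=(x_1,\dots,x_K)\in\mathbb Z_q^M$. Define

$$
c=\mathrm{bits}\bigl(y-(V+H_t\Gamma)u-Bx\bigr),\qquad a_j=x_j+c_jw_j. \tag{7}
$$

We have $B_jw_j=\Gamma e_j$, so $Ba=Bx+\Gamma c$ and (3) holds. By Lemma 2, the tuple $(t,u,a,c)$ gives a consistent row, which we denote $\Phi_w(t,u,x)$. In this row,

$$
X[j,i,w_{ji}]=a_{ji}-w_{ji}c_j=x_{ji}.
$$

Every assignment to $F$ thus extends to a solution.

In Algorithm 1, the bits of $F$ are independent and each is a fair coin or zero. Lemma 1 gives $(\mathcal S,P_w)\in\mathfrak B_d$.

**Proof of 2 and 3.** Since $F$ is a key, $\Phi_w$ is a bijection onto the consistent rows. It preserves the tag. So $P_w$ is uniform on a set of size $2^{\ell+K}R^M$, and its tag is uniform.

By (7), each entry of $a-x$ is congruent to $-1$, $0$ or $1$. Lemma A, with $\mathcal U$ the set of pairs $(t,u)$, proves 2. Lemma A, with $t$ fixed and $\mathcal U$ the set of strings $u$, proves 3. ∎

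### I.5 Proof of Lemma 5

Fix $t\ne t^*$, and consider (6) for arbitrary $x\in\mathbb Z_q^M$. Its output satisfies (5). Conversely, let $(u,a)$ solve (5) and put $x=a+Eu$. Since $H_t-H_{t^*}$ is invertible and $\Gamma$ is injective on $\{0,1\}^K$, formula (6) returns this same pair.

The map from $(c,x)$ to the row of $(t,u,a,c)$ is therefore a bijection onto the consistent rows with tag $t$. The entries of $Eu$ lie between $0$ and $K$. Lemma A proves the first claim.

For the second claim we use the leftover hash lemma (Håstad et al., 1999). It concerns a random function $g$ from $\{0,1\}^M$ to a set of size $Q$, with $\Pr[g(z)=g(z')]\le1/Q$ for all $z\ne z'$. It states that for an independent uniform $z$, the pair $(g,g(z))$ is within distance $\frac12\sqrt{Q/2^M}$ of $(g,\text{uniform})$.

For distinct $z,z'\in\{0,1\}^M$, the vector $z-z'$ has an entry $\pm1$, so $B(z-z')$ is uniform. The lemma thus applies to $g(z)=Bz$, with $Q=q^n=2^K$. The $K$ columns of $BE$ are independent given $B$. Hence $(B,BE)$ is within distance

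$$
\frac K2\,2^{(K-M)/2}\le2^{-n}
$$

of uniform, where we used $M\ge nK^5$. Appending the independent uniform pair $(t^*,y)$ and subtracting $H_{t^*}\Gamma$ from $BE$ preserves this bound. ∎

### I.6 Proof of Theorem 4

**An accurate generator forges.** Fix the training rows, and let $\mathcal F$ be the set of valid rows whose tag is not among theirs. There are $4s^2$ tags. By Lemma 4 and (2),

$$
P_w(\mathcal F)\ge1-\eta-\frac{s}{4s^2}\ge1-\frac1{2s}.
$$

If $\mathrm{TV}(P_w,G)\le1-1/s$, it follows that $G(\mathcal F)\ge1/(2s)$.

**Any output of Algorithm 2 is correct.** For a valid row with tag $t^*$, equation (5) gives $B(a+Eu)-y=0\bmod q$. The output is nonzero because it has an entry $-1$. It has at most $M+1$ nonzero entries, each of absolute value at most $R+K\le2s^6$. Its norm is thus at most $2s^6\sqrt{M+1}\le s^7$. The running time follows from Lemma 2 and $d\le s$.

**The real experiment.** Draw a uniform instance and an independent uniform tag $t^*$. If the instance has no trapdoor, declare failure. Otherwise take its lexicographically first trapdoor $w$, run the learner on $s$ rows from $P_w$, and draw one row from its generator. Declare success if $t^*$ is not a training tag and the drawn row is valid with tag $t^*$.

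By Lemma 3 and the forging hypothesis, the drawn row exists and belongs to $\mathcal F$ with probability at least $(1-Ke^{-n})/(2s^2)$. The tag $t^*$ is independent of everything else. The probability of success is therefore at least

$$
\frac{1-Ke^{-n}}{8s^4}\ge\frac1{8s^4}-2^{-n}. \tag{8}
$$

**Comparison with Algorithm 2.** By Lemma 5, we can couple the two experiments so that $(t^*,B,V,y)$ agrees except with probability $2^{-n}$. In both, the training tags are independent and uniform, so we take them equal.

Condition on the two tuples being equal, on their common value, on $E$ and on the training tags. Suppose that a trapdoor exists and that no training tag equals $t^*$, since otherwise the real experiment fails. Within each experiment, the training rows are then independent. By Lemmas 4 and 5, each is within distance $\eta$ of a uniform valid row with its tag. The two samples can thus be coupled to agree except with probability $2s\eta$.

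When they agree, give the learner and its generator the same random bits in both experiments. Success in the real experiment then makes Algorithm 2 produce an output. By (8) and (2), this happens with probability at least

$$
\frac1{8s^4}-2^{1-n}-2s\eta\ \ge\ \frac1{16s^4}-2^{1-n}. \qquad ∎
$$

### I.7 Proofs of Theorems 1, 2 and 3

All three follow from an asymptotic form of Theorem 4.

**Lemma B.** *Under Assumption L, there is no polynomial $p$ and informed learner running in time $p(d)$ with the following guarantee. For every admissible $(n,k,s)$ with $s\ge p(d)$, every instance and every trapdoor $w$ of it, the learner achieves $\mathrm{TV}(P_w,G)\le1-1/p(d)$ with probability at least $1/p(d)$.*

*Proof.* Suppose that such a learner exists. We may assume that $p$ is nondecreasing and that $p(d)\ge d$. Choose the parameters in this order.

1. Let $s(n)$ be the least power of two that is at least $p(c_0n^{24})$.
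2. Let $q_0$ be the polynomial of Fact 1 for $m=s$ and $\beta=s^7$.
3. Let $q(n)=2^k$ be the least power of two that is at least $\max(q_0(n),s^7)$.

Then $k=O(\log n)$. For large $n$ we have $5\le K\le n^2$ and $4s^2\le2^n$. In particular $d\le c_0n^{24}$, so $d\le p(d)\le s$ and the triple is admissible.

The learner achieves distance at most $1-1/s$ with probability at least $1/s$. By Theorem 4, $\mathrm{SIS}(n,q,s,s^7)$ is solved in polynomial time with inverse-polynomial probability for all large $n$. By Fact 1, this contradicts Assumption L. ∎

**Proof of Theorem 1.** An informed learner can compute $\mathcal S$ from the instance in time $\mathrm{poly}(d)$, by Lemma 2. By Lemma 4, $(\mathcal S,P_w)\in\mathfrak B_d$. A learner as in Theorem 1 would therefore contradict Lemma B, applied with a larger polynomial. ∎

**Proof of Theorem 2.** We use list decoding (Guruswami and Sudan, 2000). For every constant $\gamma>0$, there is a binary code $\mathrm{Enc}$ with polynomial-time encoding and a polynomial-time decoder with the following property. Given any word, the decoder lists all messages whose codeword is within relative Hamming distance $1/2-\gamma/4$ of it.

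Extend the gate system by a circuit that computes $\mathrm{Enc}(t,u,a,c)$, reading $a$ from the registers $X[j,i,0]$. The key of Appendix I.4 remains a key. In the graph of Appendix I.1, give the path of each codeword bit $r$ spare vertices. These vertices hold $r$ copies of the codeword. Choose $r=\mathrm{poly}(d)$ so that they form at least a fraction $1-\gamma$ of all columns.

We obtain $(\mathcal S',P'_w)\in\mathfrak B_{d'}$ with $d'=\mathrm{poly}(d)$. An informed learner can compute $\mathcal S'$ and can convert rows of $P_w$ into rows of $P'_w$.

Suppose that a learner as in Theorem 2 outputs $G'$ with $\mathrm{OT}(P'_w,G')\le1/2-\gamma$. Define a generator $G$ for the original table as follows.

1. Draw a row from $G'$ and select one of its $r$ copies uniformly.
2. List-decode that copy and select a listed message uniformly.
3. Output the row of that message. If the list is empty or the message violates (3), output any fixed row.

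We take $r$ to be a power of two and pad the list to a fixed power of two $\Lambda=\mathrm{poly}(d)$, so that $G$ is a circuit of polynomial size.

Under an optimal coupling of $P'_w$ and $G'$, the expected relative distance between the selected copy and the real codeword is at most

$$
\frac{1/2-\gamma}{1-\gamma}\le\frac12-\frac\gamma2.
$$

By Markov's inequality, this distance is at most $1/2-\gamma/4$ with probability at least $\gamma/2$. In that event the list contains the real message. We have thus coupled $G$ and $P_w$ so that they agree with probability at least $\gamma/(2\Lambda)$. Hence

$$
\mathrm{TV}(P_w,G)\le1-\frac{\gamma}{2\Lambda},
$$

which contradicts Lemma B for a large enough polynomial. ∎

**Proof of Theorem 3.** Let $\mathcal H=\{D_1,\dots,D_J\}$, where $D_i$ flags the rows that violate the $i$-th constraint of Lemma 2. Then $J\le3d$, and each $D_i$ is a DT of depth at most three. Let $\theta=1/Z$. An informed learner can compute $(\mathcal H,\theta)$ in time $\mathrm{poly}(d)$. By Lemma B, it suffices to verify both promises for $P=P_w$ whenever $s\ge p(d)$.

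For the first promise, $f=\mathbf 1_\Omega/Z$. Lemma 4 gives

$$
\sum_x|f(x)-P_w(x)|=\frac{|\Omega\triangle\Omega_w|}{Z}\le\eta\le\frac1{p(d)}.
$$

For the second, take any distribution $G$, and let $D_0$ flag $x$ when $G(x)>1/Z$. Put

$$
\Delta_i=G(D_i=1)-P_w(D_i=1),
$$

so that the balanced error of $D_i$ is $1/2-\Delta_i/2$.

On rows flagged by $D_0$ we have $G>P_w$. On the other rows of $\Omega_w$ we have $G\le P_w$. Therefore

$$
\mathrm{TV}(P_w,G)
=\Delta_0+\sum_{x\notin\Omega_w,\ D_0(x)=0}G(x)
\le\Delta_0+G(\Omega^c)+\frac{|\Omega\setminus\Omega_w|}{Z}.
$$

The last term is at most $\eta$. Every invalid row is flagged by some $D_i$ with $i\ge1$, and for each such $i$ we have $P_w(D_i=1)\le P_w(\Omega^c)\le\eta$. It follows that $G(\Omega^c)\le\sum_{i=1}^J(\Delta_i+\eta)$. Using (2) and $d\le s$,

$$
\mathrm{TV}(P_w,G)\le\sum_{i=0}^J\Delta_i+(3d+1)\eta\le\sum_{i=0}^J\Delta_i+\frac1{p(d)}.
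$$

If $\mathrm{TV}(P_w,G)\ge\varepsilon\ge2/p(d)$, then some $\Delta_i$ is at least $\varepsilon/(2(3d+1))\ge\varepsilon/(8d)$. That discriminator has balanced error at most $1/2-\varepsilon/(16d)$. ∎
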